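# Nearly Optimal Fair Coin Flipping without Key Agreement, Relative to an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform hard-core lemma lets one amplify a weak secret correlation into key agreement. Building on this, Haitner, Makriyannis and Omri showed that, for constant $r$, an $r$-message coin flipping protocol with bias well below $1/\sqrt r$ implies infinitely-often key agreement. Whether such fairness requires public-key cryptography when $r$ grows was left open.

We show that, relative to an oracle, it does not. For every efficiently computable, polynomially bounded $r(n)\ge\log^3 n$, we give an oracle with two properties. Some $r$-message protocol has bias at most $(\log^3 n)/r$ against all malicious probabilistic polynomial-time parties, and key agreement is impossible, even infinitely often. The bias is within a polylogarithmic factor of Cleve's lower bound. Hence no relativizing proof derives key agreement or oblivious transfer from this level of fairness. The construction also shows that the key agreement dichotomy of Haitner et al. fails, relative to an oracle, at precision $1/\log^4 n$.

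Our eavesdropper samples from a high density measure on which the parties' values are exactly independent. She does so using rare leaks, and a recycling argument lets logarithmically many leaks support polynomially many adaptive steps.

## 1 Introduction

Roughly speaking, a hard-core lemma lets us treat a computational secret as an information-theoretic one. Impagliazzo [12] proved such a lemma for circuits. Holenstein [11] proved a uniform version in order to amplify weak key agreement. Barak, Hardt and Kale [2] gave a simpler and more efficient proof by projecting onto high density measures. Their reduction runs in polynomial time even when the advantage and the density are inverse polynomial.

It is natural to ask how far this route to key agreement reaches. Haitner, Nissim, Omri, Shaltiel and Silbak [10] used Holenstein's theorem to prove a dichotomy. Every efficient protocol with one-bit outputs either yields infinitely-often key agreement, or has outputs that look independent given the transcript, up to any *constant* precision.

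A central application is fair coin flipping. Two parties want a common random bit, and an honest party must output a bit even if the other one aborts. Cleve [5] showed that $r$ messages always allow bias $\Omega(1/r)$. One-way functions give bias $O(1/\sqrt r)$ [1, 5], and Moran, Naor and Segev [18] obtained $O(1/r)$ from oblivious transfer. Using the dichotomy, Haitner, Makriyannis and Omri [8] proved that for constant $r$, bias below a small constant times $1/\sqrt r$ implies infinitely-often key agreement. These works leave two questions.

1. Does bias $o(1/\sqrt r)$ require public-key cryptography when $r$ grows with the security parameter [8]?
2. Does the dichotomy hold at small precision, as the uniform hard-core lemma does [10]?

There was reason to expect positive answers. Maji and Wang [15] showed that black-box use of one-way functions cannot beat $1/\sqrt r$. In the other main application of the dichotomy, differentially private XOR, the restriction to constant parameters was later removed [9]. We show that both answers are negative relative to an oracle.

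**1.1 Our Result.** PPT stands for uniform probabilistic polynomial time, and logarithms are to base 2. A coin flipping protocol has *bias at most* $\beta(n)$ if two conditions hold. First, honest parties output the same bit for all large $n$. Second, for every PPT strategy of one party and all large $n$, the other party outputs 1 with probability within $\beta(n)$ of $1/2$.

**THEOREM 1.1.** *Let $r(n)\ge\log^3 n$ be polynomially bounded and computable in time polynomial in $n$. There is an oracle relative to which the following hold.*

1. *Some PPT coin flipping protocol with $r(n)$ messages has bias at most $(\log^3 n)/r(n)$.*
2. *For every PPT two-party protocol with output strings $K_A,K_B$, some PPT algorithm maps the transcript to a list $\mathcal L$ such that $\Pr[K_A=K_B\notin\mathcal L]\le 1/n$ for all large $n$. In particular, no key agreement protocol is secure on infinitely many lengths.*

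The oracle is a fixed, stateless function, and all parties have the same access to it. The bias is $o(1/\sqrt r)$ once $r\ge\log^7 n$. Public-key encryption and oblivious transfer imply key agreement by relativizing reductions (see [6]), so they also fail to exist relative to this oracle.

The theorem excludes fully black-box constructions of these primitives from coin flipping with the stated bias [19]. It also excludes relativizing arguments that build an adversary into the construction, as the proof of the dichotomy does. In the other direction, Maji and Wang [16] ruled out black-box constructions with bias $o(1/\sqrt r)$ from public-key encryption. Thus, for $r\ge\log^7n$, coin flipping with our bias and public-key encryption are incomparable under black-box reductions.

For the second question, recall the following notion from [10]. A *$\rho$-decorrelator* is a PPT algorithm that maps the transcript to a product distribution on the two output bits. Replacing the true outputs by a sample from this distribution must change the acceptance probability of each PPT test by at most $\rho$, for all large $n$ in some infinite set. The test sees the outputs, the transcript and the decorrelator's coins.

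**THEOREM 1.2.** *Relative to some oracle, infinitely-often key agreement does not exist, and some PPT protocol with one-bit outputs has no $(1/\log^4 n)$-decorrelator.*

Several ingredients come from earlier work. The underlying protocol is that of [18], with a geometrically distributed special round as in [7]. The idea that an eavesdropper can destroy a correlation by selectively forgetting a leak underlies the intrinsic information of Maurer and Wolf [17] and the impossibility result in [11]. Learning heavy queries to make two views nearly independent is due to Impagliazzo and Rudich [13] and Barak and Mahmoody [3]; see [14] for oracles with keys. From [2, 12] we take the viewpoint of high density measures, although we do not invoke the hard-core lemma itself. The new ingredients are a graded leak that preserves fairness and a way to reuse it under adaptivity.

## 2 Overview of the proof

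In the protocol of [18], each message gives its receiver a backup bit, to be output after an abort. The backups are independent until a secret round, and from then on they equal the final coin. Our oracle plays the dealer. It releases the next backup in exchange for a chain of signatures, so neither party can advance alone.

Given the old backups, and given that the secret round has not long passed, the recent backups are within a factor $1\pm\tilde O(1/r)$ of uniform. Hence there is a measure of density $1-\tilde O(1/r)$ under which they are exactly uniform. Imagine a helper who publishes the backups whenever a sample is rejected by this measure. Given the helper's messages, the parties would be independent.

The oracle therefore leaks old backups, and it leaks a random $\tilde O(1/r)$ fraction of the sessions entirely. Neither leak harms fairness much. An eavesdropper can imitate the helper by placing all recent rejections inside leaked sessions.

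Honest parties can read leaks too. We therefore grade the leaks, so that a query at level $\lambda$ has length about $n^\lambda$. Whatever level a protocol uses, the eavesdropper uses the next one.

**2.1 Reusing a leak.** The main difficulty is that a protocol can hide how far its sessions have advanced. The eavesdropper needs this information to decide which rejections are recent, but she finds it by imitating the helper. Her decisions then depend on the leak, and the imitation loses its correct distribution.

We arrange that, with a fresh leak, the distribution of the imitation does not depend on where she draws the line between old and recent. She restarts after every step of the protocol and uses the previous run only to draw this line. A run with a fresh leak is then nearly independent of all leaks used before, so these become usable again. A recursion reminiscent of Bennett's pebbling strategy [4] covers $2^k-1$ steps with $k$ leaks.

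## 3 Deals and High Density Measures

For each length $\ell\ge16$, put $r=r(\ell)$ and

$$\Lambda=\lceil\tfrac14\log\log\log\ell\rceil,\qquad R=\Lambda\lceil\log\ell\rceil,\qquad \alpha=\min\{\tfrac12,\lceil2\log r\rceil/r\},$$

$$\eta=2^{3\Lambda+4}\alpha,\qquad \gamma=\min\{1,\,2(\Lambda+2)\eta\}.$$

A *deal* $D=(\tau,C,Z_1,\dots,Z_r)$ is sampled as follows. The coin $C$ is a uniform bit. Independently, $\Pr[\tau=i]=\alpha(1-\alpha)^{i-4}$ for $i\ge4$, with all values above $r$ recorded as $r+1$. The backup $Z_i$ is a fresh uniform bit for $i<\tau$ and equals $C$ for $i\ge\tau$. Write

$$D|_m=(Z_1,\dots,Z_m,\min\{\tau,m+1\}),$$

which is empty for $m\le0$. If $\tau\le m$, then $D|_m$ determines $D$.

**3.1 Stopping games.** The following is a variant of the fairness argument of [18].

**LEMMA 3.1.** *At times $j=j_0,j_0+2,\ldots\le r$, where $j_0\ge4$, a player is shown $D|_{j-2}$ and $Z_j$ and may stop. The result is $Z_{j-1}$ if he stops at time $j$, and $C$ if he never stops. Then the result is 1 with probability within $\alpha$ of $1/2$.*

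*Proof.* Compare the result with $C$ on the event that the player stops at $j$. If $\tau<j$, the two are equal. If $\tau>j$, both are uniform and independent of his view. So the bias is at most $\sum_j\Pr[\text{stop at }j,\ \tau=j]$.

Given $\tau\ge j$, his view at time $j$ consists of uniform bits and is independent of $\tau$. Each term therefore equals $\alpha\Pr[\text{stop at }j,\ \tau\ge j]$, and the sum is at most $\alpha$. ∎

**3.2 Independence on a dense measure.** Assume $\gamma<1$, and fix a *lag* $L$ with $2\le L\le\Lambda$. For $1\le s<r$ and $z\in\{0,1\}^{s+1}$, let

$$\theta_s(z)=\Pr[\tau>s-L,\ Z_{s+1}=z_{s+1}\mid \tau>s-1-L,\ Z_{\le s}=z_{\le s}].$$

Define a measure on deals by

$$M_s(D)=\frac{1-\eta}{2\theta_s(Z_{\le s+1})}\quad\text{if }\tau>s-L,\qquad M_s(D)=1\quad\text{otherwise}.$$

It depends only on $D|_{s+1}$.

**LEMMA 3.2.** *For every deal, $1-2\eta\le M_s(D)\le1$.*

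*Proof.* Fix $z\in\{0,1\}^s$. We have $\Pr[\tau>s+1,\ Z_{\le s}=z]=2^{-s}\Pr[\tau>s+1]$. For $s-L\le i\le s+1$, using $\alpha\le1/2$,

$$\Pr[\tau=i,\ Z_{\le s}=z]\le2^{L-s}\Pr[\tau=i]\le2^{L-s}\,\alpha\,2^{L+2}\Pr[\tau>s+1].$$

So, given $\tau>s-1-L$ and $Z_{\le s}=z$, the event $\tau\le s+1$ has probability at most $(L+2)2^{2L+2}\alpha\le\eta$. Hence $\theta_s\ge(1-\eta)/2$ for both values of $z_{s+1}$. These two values of $\theta_s$ sum to at most 1, so each is at most $(1+\eta)/2$. ∎

Given $D$, sample independent *flags* $\phi_1,\dots,\phi_{r-1}$. With probability $M_s(D)$, put $\phi_s=\bot$. Otherwise the flag is *raised*, and $\phi_s=Z_{\le s+1}$. Flag indices outside $[1,r-1]$ are ignored throughout.

**LEMMA 3.3.** *Let $d<r$. Given $D|_{d-L}$ and $\phi_1,\dots,\phi_d$, the bits $Z_1,\dots,Z_{d+1}$ are mutually independent.*

*Proof.* If $\tau\le d-L$, all the bits are determined. Otherwise we use the chain rule,

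$$\Pr[\tau>d-L,\ Z_{\le d+1}=z]=\tfrac12\prod_{s=1}^d\theta_s(z_{\le s+1}).$$

Multiply this by the probabilities of the observed flags. Every $s$ with $\phi_s=\bot$ now contributes the constant $(1-\eta)/2$. Every other $s$ contributes a function of bits that $\phi_s$ reveals. So the bits revealed neither by a flag nor by $D|_{d-L}$ are jointly uniform. ∎

**LEMMA 3.4.** *Let $H$ be an independent bit with mean $\gamma$, and let $c\le r$. There is an efficient sampler that receives $D|_{c-L}$ and $H$, and also $D$ if $H=1$, with the following property. For every fixed $D$, its output is distributed as $(\phi_1,\dots,\phi_{c+1})$.*

*Proof.* Flags with $s<c-L$ can be sampled from $D|_{c-L}$. At most $L+2$ flags remain. By Lemma 3.2, the probability $p$ that one of them is raised is at most $2(L+2)\eta\le\gamma$.

If $H=0$, set them all to $\bot$. If $H=1$, then with probability $p/\gamma$ sample them conditioned on some flag being raised, and otherwise set them all to $\bot$. ∎

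We call $c$ the *cut*. The distribution of the flags produced does not depend on it.

## 4 The Oracle and a Fair Protocol

At length $\ell$, a *key* is an $\ell$-bit string. A *chain* $\mathbf p=(p_1,\dots,p_j)$ consists of $j\le r$ blocks of $3\ell$ bits each. Independently for each $\ell\ge16$, we sample two objects.

- A random function $F$ from pairs (key, chain) to blocks. The *name* of $k$ is $F(k,\emptyset)$. Let $\kappa(p)$ be the lexicographically first key with name $p$, if there is one.
- For each ordered pair of keys, an independent *cell*. It contains a deal and independent *leak bits* $H_1,\dots,H_{\Lambda R}$, each of mean $\gamma$.

Let $\mathbf p$ have length $j\ge3$. Its *session* is $(p_1,p_2)$. Its *signer* $p$ is $p_1$ for odd $j$ and $p_2$ for even $j$. It is *signed* if $\kappa(p)$ exists and $p_j=F(\kappa(p),\mathbf p_{<j})$.

From now on, "prefix" means a prefix of length at least 3. A chain is *valid* if $j\ge4$ and all its prefixes are signed. Its cell is then the one indexed by $(\kappa(p_1),\kappa(p_2))$.

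The oracle provides a PSPACE-complete language, the function $F$, and the following procedures. The last two return $\bot$ unless $\mathbf p$ is valid, and otherwise refer to its cell.

- $\mathsf{Ver}(\mathbf p)$ tells whether $\mathbf p$ is signed.
- $\mathsf{Back}(k,\mathbf p)$ returns $Z_j$ if the name of $k$ is the signer of $\mathbf p$, and $\bot$ otherwise.
- $\mathsf{Peek}_\lambda(\mathbf p)$, for $\lambda\ge0$, requires the padding $1^{\ell^\lambda}$. It returns the first $\min\{\lambda,\Lambda\}R$ leak bits. If one of them is 1, or $\lambda\ge\Lambda$, or $j\ge r-\lambda$, it also returns $D$. Otherwise it also returns $D|_{j-(\Lambda-\lambda+1)}$.

Our coin flipping protocol appears in Figure 1.

> **Input:** $1^n$. All calls are at length $\ell=n$.
>
> 1. Alice picks a random key and sends its name $p_1$. Bob does the same with $p_2$.
> 2. For $j=3,\dots,r$, Alice (for odd $j$) or Bob (for even $j$) sends $p_j=F(k,\mathbf p_{<j})$, where $k$ is the sender's key. The receiver checks $\mathsf{Ver}(\mathbf p_{\le j})$.
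>
> **Output:** A party that has sent or accepted $p_r$ outputs $C$, obtained from $\mathsf{Peek}_0$. If a message is missing or rejected, a party whose last message was $p_j$ with $j\ge4$ outputs $\mathsf{Back}(k,\mathbf p_{\le j})$. A party that has sent no such message outputs a fresh random bit.

*Figure 1: The coin flipping protocol.*

The next lemma passes from a random oracle $\mathcal O$ to a fixed one. A *preliminary event* is an event determined by the outcome of an earlier PPT experiment with the same oracle and independent coins.

**LEMMA 4.1.** *Let $\xi\in[-2,2]$ be the output of a PPT oracle experiment, and let $|\beta(n)|\le2$. Suppose $\mathbb E[1_{\mathcal E}(\xi-\beta)]\le n^{-\omega(1)}$ for every preliminary event $\mathcal E$. Then for every polynomial $m$, almost every $\mathcal O$ satisfies $\mathbb E[\xi\mid\mathcal O]\le\beta+3/m$ for all large $n$.*

*Proof.* Average $nm^2$ independent runs. Except with negligible probability, the average is within $1/m$ of $\mathbb E[\xi\mid\mathcal O]$. Let $\mathcal E$ be the event that it exceeds $\beta+2/m$. Then

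$$\mathbb E[1_{\mathcal E}(\xi-\beta)]\ge\Pr[\mathcal E]/m-n^{-\omega(1)},$$

so $\Pr[\mathcal E]$ is negligible. Hence the probability that $\mathbb E[\xi\mid\mathcal O]>\beta+3/m$ is negligible. Apply the Borel–Cantelli lemma. ∎

**LEMMA 4.2.** *For almost every oracle, the protocol in Figure 1 has bias at most $(\log^3 n)/r$.*

*Proof.* Two keys of length $n$ share a name with probability at most $2^{-n}$. So almost surely names are distinct for all large $n$, and honest parties agree.

Fix a PPT adversary and a preliminary experiment. Say that a *forgery* occurs if either of them submits the honest party's key, or submits a correct signature under that key which the honest party has not yet issued.

When names are distinct, we may regard the signing functions and the cells as independent objects attached to names. Until a forgery occurs, the honest key is uniform among the keys not yet submitted. Each unissued signature is uniform among the values not yet tested. So a forgery has probability at most $\mathrm{poly}(n)2^{-n}$.

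Every valid chain contains a signature under each of its two names. Without a forgery, the cell of the attacked session is therefore untouched until the honest party first signs, and by then the session is fixed. We may sample the cell at that moment, independently of the preliminary event. If the adversary aborts earlier, or his name has no key, the output is a fresh bit.

For large $n$, the adversary can afford only levels $\lambda<\Lambda$, since $\Lambda\to\infty$. When he decides whether to send message $j$, he has no valid chain of this session longer than $j$. Suppose all leak bits of the cell are 0 and $\tau<r-\Lambda$. Then everything he can learn about the cell is determined by $D|_{j-2}$ and $Z_j$.

He is thus a player in the game of Lemma 3.1. After an abort at $j=4$, Alice's fresh bit plays the role of $Z_3$. The two suppositions fail with probabilities at most $\Lambda R\gamma$ and $(1-\alpha)^{r-\Lambda-4}\le1/r$. So Lemma 4.1 applies to $\xi=\pm(\text{output}-1/2)$ with

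$$\beta=\alpha+\Lambda R\gamma+\frac1r=O\!\left(\frac{\Lambda^38^\Lambda\log^2n}{r}\right)=o\!\left(\frac{\log^3n}{r}\right).$$

Take $m\ge r$, and intersect over the countably many adversaries. ∎

## 5 Eavesdropping with Flags

Fix a PPT protocol with outputs $K_A,K_B$. In this section we attack it, assuming that someone supplies correctly distributed flags. Probabilities include the choice of the oracle.

**5.1 Normal form.** We treat PSPACE calls as local computation. By adding calls and empty messages, we may assume the following for some polynomial $q\ge n$.

- There are $q$ steps on a fixed schedule. In each step, one party makes at most one call, of length at most $q$, and sends a message.
- Before using a key in any other call, a party queries its name.
- Before a call involving a chain, it calls $\mathsf{Ver}$ on all prefixes of that chain (all proper prefixes, if the call is itself to $\mathsf{Ver}$).
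- It calls $\mathsf{Back}$ or $\mathsf{Peek}$ only if these earlier answers show that the result will not be $\bot$.

Set

$$\delta=\frac1{23qn^3},\quad \epsilon'=\frac\delta q,\quad N'=\frac q{\epsilon'\delta},\quad \epsilon=\frac{\delta^2}{q^3N'^2},\quad N=\frac q{\epsilon\delta},\quad \ell_0=\Big\lceil\log\frac N\epsilon\Big\rceil.$$

Lengths below $\ell_0$ are *short*, and the others are *long*. We take $n$ large enough that $\ell_0\le q$.

At a length $\ell\le q$, the parties use levels at most $\lambda=\lfloor\log_\ell q\rfloor\ge1$. The eavesdropper, Eve, uses level $\lambda+1$, whose padding has length at most $q^2$. Call $\ell$ *guarded* if $\lambda+1<\Lambda$ and $\gamma<1$. At other lengths, her peek reveals the whole deal.

At a guarded length her lag is $L=\Lambda-\lambda$, and we attach flags with this lag to every cell. The leak bits with index above $\lambda R$ are *spare*. The parties never see them. In this section Eve ignores them too: she records the answer that $\mathsf{Peek}_{\lambda+1}$ would give if they were all 0. She can compute this from the true answer.

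**5.2 An ideal experiment.** We run the parties together with Eve, who keeps a public record $W$ of the transcript and of everything she learns. Let $Q_A,Q_B,P$ be the current lists of $F$-queries, with answers, of Alice, Bob and Eve. Initially, $P$ contains the name queries of all short keys.

A key is *public* if its name query is in $P$. It is a *private key of party $X$* if its name query is in $Q_X\setminus P$. Party $X$ has *produced* a chain $\mathbf p$ of length $j\ge3$ if $Q_X$ contains $F(k,\mathbf p_{<j})=p_j$ for a key $k$ whose name is the signer.

Eve may *examine* a chain. If its signer has a public key, nothing further happens. Otherwise each party announces whether it has produced the chain. The *verdict* is positive if someone has, and negative if no one has. The first party to say yes for a given signer becomes the *owner* of that name, with ties going to Alice.

Party $X$ receives true answers from $F$. Its other calls are answered as follows.

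- For $\mathsf{Ver}$, look in $Q_X\cup P$ for keys with the signer's name. If there are any, check the signature with the first one, and add this query to $Q_X$. Otherwise accept exactly when the chain has a positive verdict.
- For $\mathsf{Back}$ and $\mathsf{Peek}$, use the cell indexed by the following two keys. For each name, take the first key with that name in $Q_X\cup P$, or the owner's key if there is none.

Eve *tracks* a session if each of its two names has a public key or an owner. She builds its chain block by block, for as long as she can. At each block she uses the first public key of the signer if there is one, adding the query to $P$. Otherwise she uses an extension with a positive verdict. The length $d$ that she reaches is her *depth*. A session is *split* if its names have different owners and neither name has a public key.

To *read* a tracked session, Eve builds its chain. If $d\ge4$, she records her peek, and all backups that she can obtain with public keys. If in addition the session is split and its length is guarded, she records $\phi_1,\dots,\phi_d$.

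Let $\mathsf{Good}$ be the event that the following hold at the current moment.

- **(G1)** No query outside $P$ has been made by both parties.
- **(G2)** For each party $X$: no two long keys in $Q_X\cup P$ share a name; $X$ has no private key for a name owned by the other party; and $X$ has produced no chain with a negative verdict.

Let $U,V$ be the parties' views, including all their coins. Let $\mu_W$ be the distribution of $(U,V)$ given $W$ and $\mathsf{Good}$. Eve's algorithm appears in Figure 2. She makes all choices in lexicographic order.

> **Settle:** Repeat the following.
>
> 1. Read all tracked sessions.
> 2. If some query outside $P$ lies in $Q_A\cup Q_B$ with $\mu_W$-probability at least $\epsilon$, add this *heavy query* to $P$, along with the name query of its key. Otherwise return. We call this moment a *checkpoint*.
>
> **After each step of the protocol:** Run Settle. While some unexamined chain has been produced with $\mu_W$-probability at least $\epsilon'$, *select* it and examine its unexamined prefixes in order of length, running Settle after each.
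>
> **Output:** The list of strings that equal $K_A$ with $\mu_W$-probability at least $\delta$.
>
> Eve quits if she needs more than $N$ heavy queries or $N'$ selections, or if $\mu_W$ is undefined.

*Figure 2: The eavesdropper in the ideal experiment.*

All records and views have polynomial length. Probabilities under $\mu_W$ are ratios of sums over views, so Eve's decisions can be computed in polynomial space.

**LEMMA 5.1.** *At a checkpoint, let $\mu=\mu_W$ have marginals $\mu_A,\mu_B$. Then*

$$(1-2q\epsilon)\,\mu(U,V)\le\mu_A(U)\mu_B(V).$$

*In particular, $\mu\le2\,\mu_A\times\mu_B$, and $\mu$ is within statistical distance $2q\epsilon$ of $\mu_A\times\mu_B$.*

*Proof.* Let $w(U,V)$ be the indicator of (G1). We first show that, for some nonnegative $f$ and $g$,

$$\mu(U,V)=f(U)\,g(V)\,w(U,V).\tag{5.1}$$

For fixed $W$, consistency with the record is a separate condition on each view, and so is (G2). The coins are independent. Under (G1), the probability of the recorded values of $F$ factors over $P$, $Q_A\setminus P$ and $Q_B\setminus P$. It remains to treat the cells.

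Suppose a party accesses an untracked session. Then one key indexing its cell is a private key of that party whose name has no owner. By (G1), nobody else accesses this cell.

For a tracked session, (G2) implies that everyone refers to the same cell and the same chain. Different sessions have different cells. We claim that Alice's and Bob's observations of the cell are independent given Eve's. There are two cases.

*Some party has no private key for either name.* Each prefix that this party accepted either has a positive verdict or was checked with a key that is now public. So the chains on which it accessed the cell have length at most $d$. The keys it used for $\mathsf{Back}$ are public. Hence its observations are determined by Eve's.

*Both parties have such a private key.* By (G2), the session is split. Suppose $X$ accessed the cell with a chain of length $j$. The longest prefix signed by the other party has length at least $j-1$ and has a positive verdict. So all prefixes of that prefix have been examined.

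Party $X$ accepted each of them, either through a positive verdict or by producing it. By (G2), all their verdicts are positive. Thus Eve's chain includes that prefix, and $d\ge j-1$.

If $d\le3$, this shows that only the owner of $p_2$ can have accessed the cell. If $d\ge4$, then Eve's peek, at level $\lambda+1$ and depth $d$, determines every peek at level at most $\lambda$ and depth at most $d+1$. Beyond peeks, one party has seen only odd-indexed backups among $Z_{\le d+1}$, and the other only even-indexed ones. Either Eve knows the whole deal, or Lemma 3.3 shows that these are independent.

This proves the claim and (5.1). Now let $\mu(U,V)>0$. Then

$$\begin{aligned}\mu_A(U)\mu_B(V)&=f(U)g(V)\sum_{U',V'}f(U')g(V')\,w(U,V')\,w(U',V)\\&\ge\mu(U,V)\Pr_{(U',V')\sim\mu}[w(U,V')=w(U',V)=1].\end{aligned}$$

Each of $U,V$ contains at most $q$ queries, and no query outside $P$ is heavy. So the last probability is at least $1-2q\epsilon$. ∎

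**5.3 Removing the announcements.** The *observer* runs Figure 2 on the transcript of a real execution, using the real oracle and flags supplied from outside. She still computes $\mu_W$ from the ideal experiment.

She replaces each pair of announcements by a call to $\mathsf{Ver}$. If it rejects, she records two answers of no. If it accepts, she records yes only for the party more likely under $\mu_W$ to have produced the chain. She also quits if an attempt to read a cell returns $\bot$.

Run the real and ideal experiments with the same coins, oracle and flags. Call this choice *clean* if all of the following hold:

- Eve never quits, and $\mathsf{Good}$ holds throughout.
- Every long key that is queried has a name shared by no other key.
- The parties receive the same answers in both experiments.
- The observer's record equals Eve's.

**LEMMA 5.2.** *The choice is clean with probability at least $1-7\delta$. The observer's list satisfies $\Pr[K_A=K_B\notin\mathcal L]\le9\delta$.*

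*Proof.* We bound five events in the ideal experiment.

*Accidents.* An accident occurs if a queried long key shares its name with another key. It also occurs if a chain at a long length is signed when it is verified or examined, although the corresponding $F$-query has not been made. The ideal experiment accesses $F$ only through the three lists. So accidents have probability at most

$$(q+N)2^{-2\ell_0}+(q+qN')2^{-3\ell_0}\le\epsilon.$$

Without accidents, (G1) implies (G2).

*Common queries.* Suppose $\mathsf{Good}$ holds just before a step. The acting party's next $F$-query is determined by its view and $W$. By Lemma 5.1, this query lies in the other party's list and outside $P$ with probability at most $2\epsilon$. Over all steps this contributes $2q\epsilon$.

*Missed chains.* By the same argument, a party calls $\mathsf{Ver}$ on an unexamined chain produced by the other party with probability at most $2\epsilon'$ per step. This contributes $2\delta$.

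*Quitting.* Given $W$ and $\mathsf{Good}$, a heavy query hits a new member of $Q_A\cup Q_B$ with probability at least $\epsilon$. There are at most $q$ such members. So the expected number of heavy queries made while $\mathsf{Good}$ holds is at most $q/\epsilon$. For selections the bound is $q/\epsilon'$. By Markov's inequality, Eve quits with $\mathsf{Good}$ holding throughout with probability at most $2\delta$.

*Wrong attributions.* At an examination with announcements, let $a,b$ be the $\mu_W$-probabilities that Alice and Bob produced the chain. Lemma 5.1 gives

$$\min\{a,b\}^2\le ab\le\mu_W(\text{both produced it})+2q\epsilon.$$

Under $\mathsf{Good}$, both can have produced it only through an accident. By Jensen's inequality, the probability that $\mathsf{Good}$ holds and the less likely party produced the chain is at most $\sqrt{3q\epsilon}$. There are at most $qN'$ examinations, so this contributes at most $2\delta$.

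The total is at most $7\delta$. Suppose none of these events occurs. Then $\mathsf{Good}$ holds throughout, and every key used for verification or to index a cell is $\kappa$ of its name. Every verdict agrees with the real $\mathsf{Ver}$, and every attribution is right. A signed chain could be rejected in the ideal experiment only through an accident or a missed chain. So the choice is clean.

Finally, under $\mu_A\times\mu_B$ at the last checkpoint, the outputs are equal and unlisted with probability at most $\delta$. Under $\mu_W$ this probability is at most $2\delta$. ∎

## 6 A Uniform Eavesdropper

We now generate the flags from the spare bits. Let $e$ consist of the parties' coins and the entire oracle except the spare bits. It determines the real execution. Let $\nu_t^e$ be the distribution of the observer's record after she has handled step $t$, when the flags are correctly distributed. The initial record $W_0$ is determined by $e$.

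For $1\le h\le R$, *reservoir $h$* consists of the bit $H_{\lambda R+h}$ from every cell at every guarded length. At such a length $q<\ell^{\lambda+1}\le\ell^\Lambda$, so at least $\lceil\log(q+1)\rceil$ reservoirs exist. They are independent of each other and of $e$.

**6.1 Proof of Theorem 1.1.** Part 1 is Lemma 4.2. For part 2 we use the algorithm in Figure 3.

> **Input:** The transcript.
>
> For $t=1,\dots,q$:
>
> 1. Let $h$ be the largest integer such that $2^{h-1}$ divides $t$.
> 2. For each session, let its cut $c$ be the greatest depth at which $W_{t-1}$ records a peek. If there is none, put $c=3$.
> 3. Run the observer from the beginning on the first $t$ steps. When she first requests flags of a session, generate $\phi_1,\dots,\phi_{c+1}$ by Lemma 3.4, using that cell's bit in reservoir $h$ and fresh coins.
> 4. Let $W_t$ be her record. If she requests a flag beyond $\phi_{c+1}$, declare an *overflow* and let $W_t$ be empty.
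>
> **Output:** The list computed from $W_q$.

*Figure 3: The eavesdropper.*

The sampler takes $D|_{c-L}$ from $W_{t-1}$. When $c=3$ it does not need this input, since no flag has index below $3-L$. It takes the reservoir bit, and the deal if that bit is 1, from a real call to $\mathsf{Peek}_{\lambda+1}$. The algorithm runs in polynomial time. We ignore the exponentially small error of sampling rational probabilities with fair coins.

**6.1.1 One round.** Fix $e$ and a possible previous record $W$. Let $\Delta_t^e(W)$ be the statistical distance between $\nu_t^e$ and the output of round $t$, started from $W$ with a fresh reservoir. Let $\bar\Delta_t^e$ be its average over $W\sim\nu_{t-1}^e$.

**CLAIM 1.** $\mathbb E_e[\bar\Delta_t^e]\le14\delta$.

*Proof.* For fixed $e$ and $W$, Lemma 3.4 shows that the generated flags extend to a correctly distributed family $\Phi'$ of all flags. So $\Delta_t^e(W)$ is at most the probability of an overflow under $\Phi'$.

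Let $W$ come from a family $\Phi$ that is independent of $\Phi'$ given $e$. By Lemma 5.2, it suffices to exclude an overflow when $(e,\Phi)$ and $(e,\Phi')$ are both clean.

Suppose the run with $\Phi'$ requests flags after step $t'\le t$, for a split session with a chain of length $d$. By (G1), neither party has queried the name of the other's key up to step $t'$. This is a fact about the real execution, so it also holds in the run with $\Phi$.

Each prefix of the chain was produced by the owner of its signer by step $t'$. Take $3\le i<d$. By the normal form, the party that produced the prefix of length $i+1$ called $\mathsf{Ver}$ on the prefix of length $i$ by step $t-1$. The real oracle accepted.

The ideal experiment with $\Phi$ therefore also accepted. The caller had not queried the name of the signing key, so in that experiment the key was public or the verdict was positive. This holds for all $3\le i<d$.

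If $d\ge5$, it follows that $W$ tracks the session to depth at least $d-1$. If $d=4$, the cut is at least 3 by definition. In both cases $d\le c+1$, and there is no overflow. ∎

**6.1.2 Recycling the reservoirs.** Fix $e$ and drop it from the notation.

**CLAIM 2.** *Let $2^k$ divide $a$, and let $a\le b<a+2^k$ with $b\le q$. Start from a record $W_a\sim\nu_a$ that is independent of reservoirs $1,\dots,k$, and run rounds $a+1,\dots,b$. Then $W_b$ is within statistical distance $\sum_{t=a+1}^b\bar\Delta_t$ of $\nu_b$.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial. Put $m=a+2^{k-1}$. If $b<m$, the induction hypothesis applies directly.

Otherwise, it shows that $W_{m-1}$ is within $\sigma=\sum_{t=a+1}^{m-1}\bar\Delta_t$ of $\nu_{m-1}$. Let $\mathcal H$ denote reservoirs $1,\dots,k-1$. The rounds so far used only $\mathcal H$. Round $m$ uses reservoir $k$, which is independent of the pair $(W_{m-1},\mathcal H)$.

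Given this pair, $W_m$ is within $\Delta_m(W_{m-1})$ of $\nu_m$. So $(W_m,\mathcal H)$ is within

$$\mathbb E[\Delta_m(W_{m-1})]\le\bar\Delta_m+\sigma$$

of a pair in which $W_m\sim\nu_m$ is independent of $\mathcal H$. Apply the induction hypothesis to that pair and rounds $m+1,\dots,b$, and add the distances. ∎

Apply Claim 2 with $a=0$, $b=q$ and $k=\lceil\log(q+1)\rceil$, and average over $e$. By Claim 1 and Lemma 5.2,

$$\Pr[K_A=K_B\notin\mathcal L]\le14q\delta+9\delta\le n^{-3}.$$

By Markov's inequality, the oracles for which this probability exceeds $1/n$ have measure $O(n^{-2})$. By the Borel–Cantelli lemma, almost every oracle satisfies the bound in part 2 for all large $n$. There are countably many clocked protocols, so almost every oracle does so for all of them.

Finally, suppose some protocol agreed on a secret bit, with negligible error and advantage, on an infinite set of lengths. Repeat it $n$ times. By a hybrid argument, on those lengths the $n$-bit key is indistinguishable from uniform given the transcript. But our list has polynomial size and contains the key with probability $1-o(1)$. This is a contradiction, and Theorem 1.1 follows. ∎

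**6.2 Proof of Theorem 1.2.** Take $r=\lceil\log^4n\rceil$. Almost every oracle admits no infinitely-often key agreement. Consider the protocol that runs Figure 1 for five messages, after which Alice outputs $X=(-1)^{Z_5}$ and Bob outputs $Y=(-1)^{Z_4}$. For a random deal,

$$\mathbb E X=\mathbb E Y=0,\qquad \mathbb E[XY]=\Pr[\tau=4]=\alpha.$$

Fix a candidate decorrelator that runs in time $n^\lambda$, for a constant $\lambda$. Let $u,v$ be the means that it assigns to $X,Y$. Let $G$ indicate that the first $\lambda R$ leak bits of the session are 0. A PPT test can compute

$$\xi=G\cdot\Big(XY-\frac{uX+vY}{2}\Big)\in[-2,2].$$

With outputs drawn from the decorrelator's product distribution, the mean of $\xi$ is $-\mathbb E[G(u-v)^2]/2\le0$.

Now use the true outputs. Suppose $n$ is large, $G=1$, and no forgery occurs. Then the decorrelator's peeks reveal nothing about the deal, because their lag exceeds 5. As in Lemma 4.2, the cell is also independent of any preliminary event, up to negligible error. Moreover, $\Pr[G=1]\ge1-\Lambda R\gamma=1-o(1)$.

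So Lemma 4.1 applies to $-\xi$ with $\beta=-0.9\alpha$. For almost every oracle and all large $n$, the mean of $\xi$ is therefore at least $\alpha/2$. The test that accepts with probability $(\xi+2)/4$ has advantage at least $\alpha/8>1/\log^4n$. Intersecting over all candidates completes the proof. ∎

**6.3 The remaining gap.** Theorem 1.1 does not reach bias $O(1/r)$. One logarithmic factor comes from the geometric choice of $\tau$, and a second comes from the reservoirs. A further slowly growing factor comes from the number of levels, which must be unbounded so that Eve can outspend every polynomial-time protocol. The theorems also say nothing about non-relativizing proofs.

## References

[1] B. Awerbuch, M. Blum, B. Chor, S. Goldwasser, and S. Micali. How to implement Bracha's $O(\log n)$ Byzantine agreement algorithm. Manuscript, 1985.

[2] B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In *Proc. SODA*, 2009.

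[3] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. In *Proc. CRYPTO*, 2009.

[4] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4), 1989.

[5] R. Cleve. Limits on the security of coin flips when half the processors are faulty. In *Proc. STOC*, 1986.

[6] Y. Gertner, S. Kannan, T. Malkin, O. Reingold, and M. Viswanathan. The relationship between public key encryption and oblivious transfer. In *Proc. FOCS*, 2000.

[7] S. D. Gordon, C. Hazay, J. Katz, and Y. Lindell. Complete fairness in secure two-party computation. In *Proc. STOC*, 2008.

[8] I. Haitner, N. Makriyannis, and E. Omri. On the complexity of fair coin flipping. In *Proc. TCC*, 2018.

[9] I. Haitner, N. Mazor, R. Shaltiel, and J. Silbak. Channels of small log-ratio leakage and characterization of two-party differentially private computation. In *Proc. TCC*, 2019.

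[10] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. *SIAM Journal on Computing*, 2020.

[11] T. Holenstein. Key agreement from weak bit agreement. In *Proc. STOC*, 2005.

[12] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. FOCS*, 1995.

[13] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *Proc. STOC*, 1989.

[14] M. Mahmoody, H. K. Maji, and M. Prabhakaran. On the power of public-key encryption in secure computation. In *Proc. TCC*, 2014.

[15] H. K. Maji and M. Wang. Black-box use of one-way functions is useless for optimal fair coin-tossing. In *Proc. CRYPTO*, 2020.

[16] H. K. Maji and M. Wang. Computational hardness of optimal fair computation: Beyond Minicrypt. In *Proc. CRYPTO*, 2021.

[17] U. Maurer and S. Wolf. Unconditionally secure key agreement and the intrinsic conditional information. *IEEE Transactions on Information Theory*, 45(2), 1999.

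[18] T. Moran, M. Naor, and G. Segev. An optimally fair coin toss. In *Proc. TCC*, 2009.

[19] O. Reingold, L. Trevisan, and S. Vadhan. Notions of reducibility between cryptographic primitives. In *Proc. TCC*, 2004.
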